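# Meta-optimization under stochastic data: the complexity of multistage convex stochastic programming

Claude

*Autonomous unpublished manuscript*

## Abstract

A regret-optimal algorithm minimizes a loss plus a stability penalty along its whole path. When the data arrive at random, finding one is a multistage stochastic program. Such programs have long been believed intractable, even when they are convex and the decisions do not influence the data. We prove this in two senses.

First, with $T$ random stages and decisions in $\mathbb R^d$, accuracy $\varepsilon$ takes $d^T/\varepsilon^2$ conditional samples, up to a factor $(T\log(1/\varepsilon))^{O(T)}$. The lower bound holds for every adaptive randomized algorithm. It also gives $2^T$ for linear programs of size polynomial in $T$. Second, linear programs driven by one independent fair coin per stage are PSPACE-hard to approximate within any constant factor, even with complete recourse. This settles the decision-independent case left open by Dyer and Stougie.

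The hardness extends to reweighting pre-trained models under a total-variation stability penalty. In contrast, for kernel ridge regression with a quadratic stability penalty, we give a polynomial-time algorithm for every bounded data process that can be simulated.

## 1 Introduction

In meta-optimization, one scores the entire trajectory of a learning algorithm and looks for the algorithm with the best score [3, 4]. Yang, Kratsios, Krach, Grasselli and Lucchi [33] solve this problem for fine-tuning pre-trained kernel regressors. Their datasets are known in advance and their costs are quadratic, so a Riccati recursion gives the regret-optimal algorithm in polynomial time. They ask for extensions to models without closed-form solutions. We study how far tractability extends when the costs are convex and the data are revealed over time.

Let $\xi_1,\dots,\xi_T$ be a data process whose law does not depend on the learner. An *algorithm*, or *policy*, chooses each $\theta_t$ in a convex set $K\subset\mathbb R^d$ as a measurable function of $\xi_1,\dots,\xi_t$. The best achievable score is

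$$
\operatorname{val}=\inf_{\theta}\ \mathbb E\Big[c_0(\theta_0)+\sum_{t=1}^T\underbrace{c_t(\theta_{t-1},\theta_t,\xi_t)}_{\text{loss and stability penalty}}\Big].\tag{1}
$$

For convex $c_t$, this is a multistage convex stochastic program, the standard model for inventory, energy and portfolio planning.

The usual method samples a scenario tree, whose size is exponential in $T$. Shapiro and Nemirovski [29] argued that multistage programs are intractable at moderate accuracy, even when they are linear with complete recourse. They presented this as a belief and did not prove it. Dyer and Stougie [9] proved PSPACE-hardness when decisions can change the probabilities, and left the standard, decision-independent case open.

The obstacle to a proof is convexity. A reduction would like the policy to make discrete choices, but a convex program lets it average them. We remove this obstacle by making the policy play the prover in an interactive proof with very short messages. A distribution over all possible messages is then a vector of polynomial length, and an average of false claims is no more convincing than a single false claim.

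### 1.1 Contributions

Theorem 1 shows that the sample complexity of (1) is $d^T/\varepsilon^2$, up to a factor $(T\log(1/\varepsilon))^{O(T)}$. Corollary 1 gives an unconditional exponential lower bound for linear programs of polynomial size.

Theorem 2 concerns explicitly given linear programs with independent stages, random right-hand sides and coefficients in $\{-1,0,1\}$. It is PSPACE-hard to tell value $1$ from value at most $\varepsilon$. Corollary 2 draws the same conclusion for feasibility in multistage robust linear optimization.

Theorems 3 and 4 return to pre-trained models. Regret-optimal reweighting under a total-variation penalty is PSPACE-hard. The quadratic functional of [33] stays tractable under arbitrary dependence in the data.

### Outline of Paper

Section 2 describes the two algorithms behind our upper bounds. Section 3 states the results. Appendix A introduces the game used in the reductions, and Appendix B contains all proofs.

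### 1.2 Related Work

**Sample complexity.** Scenario trees use roughly $(d/\varepsilon^2)^T$ samples for fixed $T$ [28, 29]. Reaiche [24] proved exponential lower bounds for that particular method. Dynamic stochastic approximation has rate $\varepsilon^{-2T}$, with constants that depend on the geometry [16]. For Markov decision processes, exponential lower bounds for all algorithms are classical [14], but they use actions that steer the random state. To our knowledge, no such bound was known for convex programs with exogenous data.

Our upper bound applies multilevel Monte Carlo [11] recursively to value functions. Recursive multilevel estimators for nested expectations appear in [25, 32]. For optimal stopping, the application treated in [33], Chen and Goldberg [5] give an algorithm that is polynomial in $T$ at fixed accuracy.

**Computational complexity.** Two-stage linear programs are #P-hard at very high accuracy [9, 12], but sampling solves well-scaled instances at moderate accuracy [29]. With independent stages, dual dynamic programming has bounds that are polynomial in $T$ and exponential in the dimension [15]. Known PSPACE-hardness results for sequential decisions, such as [6, 22, 23], rely on discrete choices. For quantified linear programs, coNP-hardness was known [31].

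**Ideas we borrow.** The protocol in Lemma 4 is Shen's version [30] of the proof that IP = PSPACE [17, 27]. Shamir [27] observed that the verifier needs little memory if it may reread its coins. Writing a decision process as a flow is classical [18]. Our sampling lower bound uses secret sharing from linear codes [19, 26], composed along a tree as in [1]. Algorithm 2 is an instance of the von Neumann–Ulam method [10]. Our contribution is the use of these tools to determine the complexity of (1).

### Notation

We write $[M]=\{1,\dots,M\}$. The probability simplex in $\mathbb R^N$ is $\Delta_N$, its vertices are $e_i$, and $\operatorname{TV}(w,w')=\frac12\|w-w'\|_1$. The field with $q$ elements is $\mathbb F_q$.

A *history* is a sequence $v=(\xi_1,\dots,\xi_t)$, of length $|v|=t$, and $v\xi$ is its extension by $\xi$. A *simulator call* takes any history $v$ with $|v|<T$ and returns a fresh draw of the next observation given $v$.

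## 2 Algorithms

Algorithm 1 applies to the following class.

**Assumption 1 (Normalized Convex Program).** The set $K\subset\mathbb R^d$ is compact and convex, with diameter at most $1$ in some norm. The costs are measurable, take values in $[0,1]$, are jointly convex in the decisions, and are $1$-Lipschitz in each decision for that norm. The norm, the set and the costs are known. The data process is accessible only through simulator calls.

Fix $\varepsilon\in(0,1/8]$ and put

$$
\rho=\frac{\varepsilon}{6T},\qquad \Gamma=\lceil 2ed\ln(3/\rho)\rceil,\qquad l_0=\lceil\log_2(8T/\varepsilon)\rceil .
$$

Let $\mathcal G\subset K$ be a $\rho$-net with at most $(3/\rho)^d$ points. For $Q\in\mathbb R^{\mathcal G}$ and $\theta\in\mathcal G$, define

$$
\mathcal B_t(\xi,Q)(\theta)=\min_{\theta'\in\mathcal G}\{c_t(\theta,\theta',\xi)+Q(\theta')\}.
$$

> **Algorithm 1: Multilevel Scenario Tree.**
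> The procedure $\operatorname{Est}(v,l)$ returns a vector in $\mathbb R^{\mathcal G}$. Let $t=|v|$.
>
> 1. If $t=T$ or $l=0$, return $0$.
> 2. For each $j=0,\dots,l+1$, average $144\,\Gamma(l+2)4^{l-j}$ independent copies of $D_j$. To generate one copy, draw $\xi$ from the simulator at $v$. Set $D_0=\mathcal B_{t+1}(\xi,0)$ and, for $j\ge1$,
> $$D_j=\mathcal B_{t+1}(\xi,\operatorname{Est}(v\xi,j))-\mathcal B_{t+1}(\xi,\operatorname{Est}(v\xi,j-1)).$$
> 3. Return the sum of these averages.
>
> Output the minimum and a minimizer of $c_0+\operatorname{Est}(\emptyset,l_0)$ over $\mathcal G$.

Algorithm 1 saves samples only. Its arithmetic cost is exponential in $d$.

Algorithm 2 treats a stochastic version of the functional in [33]. Each $\xi_t$ determines a feature matrix $U_t$ with $p$ columns and a label vector $y_t$. Starting from the pre-trained parameter $\theta_0=\theta^\star\in\mathbb R^p$, the learner minimizes

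$$
\mathcal L(\theta)=\mathbb E\sum_{t=1}^T\Big(\|U_t\theta_t-y_t\|_2^2+\lambda\|\theta_t-\theta^\star\|_2^2+\beta\|\theta_t-\theta_{t-1}\|_2^2\Big),\tag{2}
$$

where $\lambda\ge0$ and $\beta>0$. For a history $v$ of length $t\geq1$, put

$$
H_v=\big((2\beta+\lambda)I+U_t^\top U_t\big)^{-1},\qquad g_v=H_vU_t^\top(y_t-U_t\theta^\star).
$$

> **Algorithm 2: Random Walk on Histories.**
> Start from the observed history $v$, with $z=0$ and $A=I$. While $v\neq\emptyset$:
>
> 1. Set $z\leftarrow z+Ag_v$, and then $A\leftarrow 2\beta AH_v$.
> 2. With probability $1/2$, delete the last entry of $v$. Otherwise append a fresh simulated observation if $|v|<T$, and leave $v$ unchanged if $|v|=T$.
>
> Return $\theta^\star+z$.

## 3 Main Guarantees

### 3.1 Statistical Guarantees

We consider two tasks. The first is to estimate $\operatorname{val}$ within $\varepsilon$. The second is to find an *$\varepsilon$-optimal first decision*: a $\theta_0$ such that fixing it raises the infimum in (1) by at most $\varepsilon$.

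For either task, let $\mathsf S(T,d,\varepsilon)$ be the smallest budget of simulator calls with which some randomized algorithm succeeds with probability at least $2/3$ on every instance satisfying Assumption 1. Calls may be adaptive, and computation is free.

**Theorem 1 (Sample Complexity of Multistage Convex Programs).** *There are absolute constants $c,C>0$ such that, for both tasks, all $T\ge1$, $0<\varepsilon\le1/8$ and $d\ge CT^2\log(2T)$,*

$$
\frac1{\varepsilon^2}\Big(\frac{c\,d}{T^2\log(2T)}\Big)^{T}\ \le\ \mathsf S(T,d,\varepsilon)\ \le\ \frac1{\varepsilon^2}\Big(C\,d\,T^2\log^3\frac{2T}{\varepsilon}\Big)^{T}.
$$

*Algorithm 1 attains the upper bound for every $d\geq 1$.*

The same construction gives small linear programs.

**Corollary 1 (Linear Programs with Complete Recourse).** *Fix an integer $k\ge1$. For every $T$, there is a family of multistage linear programs with complete recourse, stage costs in $[0,1]$ and $O_k(T^{2k+1})$ variables and constraints per stage, on which either task at accuracy $1/8$ needs at least $(k+1)^T$ simulator calls.*

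Thus $O(T^3)$ variables per stage already force $2^T$ calls. Moreover, no algorithm has complexity $C^T\operatorname{poly}(\text{size})$ for a constant $C$.

### 3.2 Discussion: Where the Exponential Comes From

For fixed $T$, scenario trees pay roughly $d^T\varepsilon^{-2T}$. Theorem 1 shows that the factor $d^T$ is necessary, while $\varepsilon^{-2T}$ can be replaced by $\varepsilon^{-2}$ times logarithms. The upper bound never uses convexity. Convexity therefore improves neither exponent in the worst case.

There is no conflict with dimension-free bounds in Euclidean geometry, since the Euclidean diameter of our instances grows with $d$. The hard process is also simple: its first $T-1$ observations are independent and uniform, and only the conditional law of the last one is unknown.

### 3.3 Optimization Guarantees

We now remove all statistical difficulty. Let $\xi_1,\dots,\xi_T$ be independent fair bits. A *coin-driven linear program* is

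$$
\max\ \mathbb E\sum_{t=1}^T\langle a_t,x_t\rangle
\quad\text{subject to}\quad
A_tx_t+B_tx_{t-1}\le b_t+\xi_tb_t',\qquad x_t\in[0,1]^n.\tag{3}
$$

Here $x_0=0$, and $x_t$ is a function of $\xi_1,\dots,\xi_t$. All matrices and vectors are listed explicitly, with entries in $\{-1,0,1\}$.

The *penalized version* keeps the box, drops the other inequalities, and subtracts $W$ times their total violation from the objective. The integer $W$ is given in unary. With slack variables, this is a linear program with complete recourse.

**Theorem 2 (Computational Complexity).** *Fix $\varepsilon\in(0,1)$.*

1. *It is PSPACE-hard to distinguish programs (3) of value $1$ from those of value at most $\varepsilon$. This holds even if every stage is feasible for all $x_{t-1}\in[0,1]^n$ and both values of $\xi_t$.*
2. *The same gap problem for penalized programs is PSPACE-complete.*
3. *Finding a $1/10$-optimal first decision $x_1$ for (3) is PSPACE-hard.*

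Unless P = PSPACE, no method for programs with independent stages is polynomial in both the horizon and the dimension, even at constant accuracy. Part 2 shows that the hardness does not depend on enforcing the constraints exactly.

**Corollary 2 (Multistage Robust Optimization).** *It is PSPACE-hard to decide sentences of the form*

$$
\forall\xi_1\in[0,1]\ \exists x_1\in\mathbb R^n\ \cdots\ \forall\xi_T\in[0,1]\ \exists x_T\in\mathbb R^n:\quad Ax+B\xi\le b .
$$

**Pre-trained models.** Suppose that $N$ pre-trained models incur losses $\ell_t\in[0,1]^N$ in round $t$. The learner starts at $w_0=e_1$ and chooses mixture weights $w_t\in\Delta_N$ after seeing the coins $\xi_1,\dots,\xi_t$. Its regret against the best single model is

$$
\mathcal R(w)=\mathbb E\Big[\sum_{t=1}^T\big(\langle\ell_t,w_t\rangle+\operatorname{TV}(w_t,w_{t-1})\big)-\min_{i\in[N]}\sum_{t=1}^T\ell_{t,i}\Big].
$$

Any such loss vector arises as the squared errors of the regressors $f_i(x)=x_i$ at a suitable input with label $0$.

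**Theorem 3 (Regret-Optimal Reweighting Is Intractable).** *It is PSPACE-hard to distinguish $\min_w\mathcal R(w)=0$ from $\min_w\mathcal R(w)\ge2/5$. This holds even if each $\ell_t$ is one of two listed vectors in $\{0,\frac12,1\}^N$, selected by one specified coin $\xi_u$ with $u\le t$.*

The quadratic functional (2) behaves differently.

**Theorem 4 (Regret-Optimal Kernel Regression Is Tractable).** *Let the data process be arbitrary, with $\|U_t\|_{\rm op}\le K_x$ and $\|y_t-U_t\theta^\star\|_2\le K_y$ for constants $K_x,K_y>0$. Algorithm 2 is an unbiased estimator of the unique minimizer of (2) at the given history. Its expected number of steps is at most $2T^2$. The policy that averages*

$$
n=\Big\lceil\frac{(K_x^2+\lambda+4\beta)K_y^2\,T^5}{\beta\varepsilon}\Big\rceil
$$

*independent runs at each time has expected cost at most $\min\mathcal L+\varepsilon$.*

Each step uses at most one simulator call and polynomially many arithmetic operations. The bound on the number of calls does not depend on $p$.

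## 4 Conclusion

Convex costs and exogenous data do not make meta-optimization tractable. The sample complexity is exponential in the horizon, and the explicit problem is PSPACE-hard at constant accuracy. The quadratic model of [33] avoids both barriers because its optimality conditions form a linear system that a random walk can solve.

## 5 Limitations and Future Work

All lower bounds are worst-case statements. The bounds in Theorem 1 differ by a factor $(T\log(1/\varepsilon))^{O(T)}$. The polytope behind the $d^T$ lower bound has exponentially many vertices; for linear programs of polynomial size we prove only Corollary 1. We do not determine the complexity of general convex losses combined with the particular stability penalty $\beta\|\theta_t-\theta_{t-1}\|_2^2$.

## Appendix A. Game Theoretic Interpretation of the Lower Bounds

In both lower bounds, the policy defends a claim about a field element. It commits to a codeword consistent with the claim. Nature selects a random coordinate, and the symbol in that coordinate becomes the next claim. Distinct codewords rarely agree, so a false claim almost always stays false until the last stage checks it.

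Nature's choices never depend on the policy, which is why the data are exogenous. The policy only has to carry its current codeword, which is why the decisions have small dimension.

For the computational results we express this as a path game. A *gated network* is a directed graph with layers $S_0,\dots,S_T$, where $S_0$ consists of one source. The arcs from $S_{t-1}$ to $S_t$ form a nonempty set $E_t$, and $E=\bigcup_tE_t$. Each arc in $E_t$ is either always open, or is open exactly when a specified coin $\xi_u$, with $u\le t$, has a specified value.

A traveller starts at the source. At step $t$ she sees $\xi_t$ and takes an open arc of $E_t$, losing if she cannot. She wins on reaching $S_T$. Let $\omega$ be her optimal winning probability. Private randomness does not increase $\omega$.

## Appendix B. Proofs and Technical Results

### B.1 The lower bound in Theorem 1, and Corollary 1

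Let $k\geq 1$, $q\ge8$ and $M\ge8k$. Call a linear subspace $\mathcal C\subset\mathbb F_q^{\{0,\dots,M\}}$ a *$(q,M,k)$-code* if it has two properties.

* **(C1)** If $u,u'\in\mathcal C$ and $u_0\ne u_0'$, then $u_j=u_j'$ for at most $M/(4T)$ indices $j\in[M]$.
* **(C2)** For every $J\subset[M]$ with $|J|\le2k$, some $u\in\mathcal C$ has $u_0=1$ and vanishes on $J$.

**Lemma 1.** *Let $q=2^b\in[32T,64T)$ and $M=32Tkb$. A $(q,M,k)$-code exists.*

*Proof.* Fix a nonzero $a_0\in\mathbb F_q^{6k}$ and draw $a_1,\dots,a_M$ independently and uniformly from $\mathbb F_q^{6k}$. Let
$$\mathcal C=\{(\langle a_j,z\rangle)_{j=0}^M:z\in\mathbb F_q^{6k}\}.$$

Put $m=M/(4T)=8kb$. A fixed $z\ne0$ is orthogonal to at least $m$ of $a_1,\dots,a_M$ with probability at most
$$\binom Mmq^{-m}\le(4eT/q)^m\le2^{-m}=q^{-8k}.$$
By a union bound over $z$, (C1) fails with probability at most $q^{-2k}$.

Property (C2) holds unless $a_0$ is in the span of some $2k$ of the other vectors. That has probability at most
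$$\binom M{2k}q^{2k-6k}\le(16eTb/q^2)^{2k}\le(eb/(2q))^{2k}<\tfrac14.$$
The two failure probabilities sum to less than $1$. ∎

Fix a $(q,M,k)$-code and set $\alpha=4\varepsilon\le1/2$.

**The hidden object.** Consider the complete $M$-ary tree of depth $T$. A *labelling* assigns $s_v\in\mathbb F_q$ to every node, so that $(s_v,s_{v1},\dots,s_{vM})\in\mathcal C$ at each internal node. Labellings form a vector space. Call the root label $s_\emptyset$ the *secret*.

**The data.** Let $r_1,\dots,r_T$ be independent and uniform on $[M]$, and write $v_t=(r_1,\dots,r_t)$. Put $\xi_t=r_t$ for $t<T$, and $\xi_T=(r_T,Z)$. Given $v_T$, the vector $Z\in\{0,1\}^{\mathbb F_q}$ has independent coordinates. The coordinate indexed by $s_{v_T}$ has mean $\frac12-\alpha$, and the others have mean $\frac12$.

**The program.** Let
$$K=\operatorname{conv}\{(e_{u_0},\dots,e_{u_M}):u\in\mathcal C\}\subset\mathbb R^{q(M+1)}.$$
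A point $\theta\in K$ consists of probability vectors $\theta^0,\dots,\theta^M$ on $\mathbb F_q$. Use the norm $\max_j\frac12\|\theta^j\|_1$ and the costs

$$
c_t=\operatorname{TV}(\theta_{t-1}^{\,r_t},\theta_t^{\,0})\quad(1\le t<T),\qquad c_T=\langle Z,\theta_{T-1}^{\,r_T}\rangle .
$$

For value estimation take $c_0(\theta)=1-\theta^0(0)$. For the first-decision task take $c_0=0$. Assumption 1 holds, and only the law of $Z$ depends on the labelling.

**Lemma 2.** *If the secret is in $\{0,1\}$, an $\varepsilon$-accurate value determines it. For any secret, an $\varepsilon$-optimal first decision satisfies $\theta_0^0(s_\emptyset)\ge1/2$.*

*Proof.* Consider the policy that plays the true codeword $(s_v,s_{v1},\dots,s_{vM})$ at each internal node $v$. It has $c_t=0$ for $1\le t<T$, and $\mathbb Ec_T=\frac12-\alpha$.

Now take any policy, and let $\pi_t=\theta_t^0(s_{v_t})$ for $t<T$. Write $\theta_t$ as a mixture of codewords. Those with $u_0=s_{v_t}$ have total weight $\pi_t$, and (C1) applies to the rest. Hence

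$$
\mathbb E\big[\theta_t^{\,r_{t+1}}(s_{v_{t+1}})\mid v_t\big]\le\pi_t+\frac1{4T}.
$$

For $t+1<T$ we also have $\pi_{t+1}\le\theta_t^{\,r_{t+1}}(s_{v_{t+1}})+c_{t+1}$. Iterating gives

$$
\mathbb E\,\theta_{T-1}^{\,r_T}(s_{v_T})\le\pi_0+\frac14+\mathbb E\sum_{t=1}^{T-1}c_t.
$$

Since $\mathbb Ec_T=\frac12-\alpha\,\mathbb E\,\theta_{T-1}^{\,r_T}(s_{v_T})$ and $\alpha\le1$,

$$
\mathbb E\sum_{t=1}^Tc_t\ge\frac12-\alpha\Big(\pi_0+\frac14\Big).\tag{4}
$$

In the value task, secret $0$ gives $\operatorname{val}\le\frac12-4\varepsilon$. Secret $1$ gives $c_0\ge\pi_0$, so (4) yields $\operatorname{val}\ge\frac12-\varepsilon$. The gap exceeds $2\varepsilon$.

In the decision task, $\operatorname{val}+\varepsilon\le\frac12-\frac34\alpha$, so (4) forces $\pi_0\ge\frac12$. ∎

**Lemma 3.** *Let $\varrho=(k/(eM))^2$ and $n_0=\lfloor\varrho^2/(2q^2\alpha^2)\rfloor$. On this family of instances, either task needs at least $(n_0+1)(k+1)^T$ simulator calls.*

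*Proof.* A call carries information only if it produces a sample of $Z$ at some leaf.

*Step 1: replacing noise by erasures.* Let $P_a$ be the law of $n_0$ samples at a leaf labelled $a$. Let $P_*$ be the corresponding law when all coordinates are fair. The relative entropy of $P_a$ from $P_*$ is at most $4n_0\alpha^2$. By Pinsker's inequality [7], $\operatorname{TV}(P_a,P_*)\le\alpha\sqrt{2n_0}\le\varrho/q$. Thus

$$
\sum_z\min_aP_a(z)\ge1-\sum_a\operatorname{TV}(P_a,P_*)\ge1-\varrho.
$$

We can therefore write $P_a=(1-\varrho)R+\varrho R_a$ for probability laws $R$ and $R_a$, with $R$ independent of $a$.

Declare each leaf *exposed* independently with probability $\varrho$. Generate its first $n_0$ samples from $R_a$ if it is exposed and labelled $a$, and from $R$ otherwise. Later samples are fresh. This reproduces the simulator exactly. It needs a leaf's label only if the leaf is exposed or is sampled more than $n_0$ times.

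Suppose an algorithm makes fewer than $(n_0+1)(k+1)^T$ calls. Condition on all randomness other than the labelling. The algorithm becomes a deterministic procedure that receives the exposed labels and adaptively reads fewer than $(k+1)^T$ further leaf labels.

*Step 2: the root is rarely exposed.* Call an internal node exposed if more than $k$ of its children are exposed. Disjoint subtrees are independent, and
$$\binom M{k+1}\varrho^{k+1}\le(eM\varrho/k)^{k+1}=\varrho^{(k+1)/2}\le\varrho.$$
By induction on height, every node is exposed with probability at most $\varrho$.

*Step 3: an unexposed node hides its label.* Let $v$ be unexposed and of height $h$. Let $S$ be a set of fewer than $(k+1)^h$ leaves below it. We claim that its subtree has a labelling with $s_v=1$ that vanishes on $S$ and on all exposed leaves.

For $h=0$, the set $S$ is empty and the claim is immediate. For $h>0$, at most $k$ children are exposed, and at most $k$ children have $(k+1)^{h-1}$ or more elements of $S$ below them. By (C2), some codeword $u$ has $u_0=1$ and vanishes at all these children. Label their subtrees by zero. For each other child $j$, use $u_j$ times the labelling given by induction. This proves the claim.

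*Step 4: conclusion.* Given the secret, draw the labelling uniformly. Suppose the root is unexposed. Fix a possible transcript of the procedure from Step 1, and let $S$ be the set of further leaves it reads. Adding a multiple of the labelling from Step 3 preserves the transcript and shifts the secret by any desired amount. So the transcript has the same probability under every secret.

For value estimation, take the secret uniform on $\{0,1\}$. By Lemma 2, the success probability is at most $\frac12+\varrho$. For the decision task, take it uniform on $\mathbb F_q$. At most two symbols have mass at least $\frac12$ under $\theta_0^0$, so the success probability is at most $\frac2q+\varrho$. Both bounds are below $2/3$, since $q\ge8$ and $\varrho<1/400$. ∎

*Proof of the lower bound in Theorem 1.* Use Lemma 1 with
$$k=\Big\lfloor \frac{d}{2112\,T^2\log_2(64T)}\Big\rfloor\ge1.$$
Then $q(M+1)\le d$, and we pad the decisions with zeros. Also
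$$n_0+1\ge\frac{\varrho^2}{32q^2\varepsilon^2}\ge\frac{c'}{T^6\log^4(2T)\,\varepsilon^2}$$
for an absolute constant $c'>0$. Apply Lemma 3 and absorb the polynomial factor in $T$ into $c^T$. ∎

*Proof of Corollary 1.* Let $q$ be a power of two in $(8kT,16kT]$, and let $M=q-1$. Take the Reed–Solomon code [21] of polynomials of degree at most $2k$, with coordinate $0$ holding the value at $0$. Distinct polynomials agree at no more than $2k\le M/(4T)$ points, which gives (C1). Interpolation gives (C2).

Represent a decision by its weights on the $q^{2k+1}$ codewords. Each total-variation cost needs $O(q)$ further variables and inequalities. This is a linear program with complete recourse, and Lemma 3 applies. ∎

### B.2 The upper bound in Theorem 1

We use Nemirovski's inequality [8]. For independent, centred, square-integrable random vectors $Y_i$ in $\mathbb R^m$,

$$
\mathbb E\Big\|\sum_iY_i\Big\|_\infty^2\le2e\ln(\max\{m,3\})\sum_i\mathbb E\|Y_i\|_\infty^2.
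$$

In $\mathbb R^{\mathcal G}$ the constant is at most $\Gamma$. Write $\|Y\|_{L^2}=(\mathbb E\|Y\|_\infty^2)^{1/2}$.

Rounding every decision to $\mathcal G$ changes the cost by at most $(2T+1)\rho\le\varepsilon/2$. The cost-to-go of the rounded problem satisfies $Q(v)=0$ for $|v|=T$, and otherwise

$$
Q(v)=\mathbb E\big[\mathcal B_{|v|+1}(\xi,Q(v\xi))\mid v\big].
$$

Its entries lie in $[0,T]$. Each map $\mathcal B_t(\xi,\cdot)$ is $1$-Lipschitz in the supremum norm.

**Accuracy.** Put $\delta_l=T2^{-l}$. We show by backward induction on $|v|$ that
$$\|\operatorname{Est}(v,l)-Q(v)\|_{L^2}\le\delta_l\qquad\text{for all }l.$$
This is clear if $|v|=T$ or $l=0$.

Otherwise, the means of the $D_j$ telescope to $\mathbb E\,\mathcal B_{|v|+1}(\xi,\operatorname{Est}(v\xi,l+1))$. The bias is therefore at most $\delta_{l+1}=\delta_l/2$. The induction hypothesis gives $\|D_j\|_{L^2}\le3\delta_j$ for $j\geq1$, and this also holds for $j=0$. Hence $\|D_j-\mathbb ED_j\|_{L^2}\le6\delta_j$. By Nemirovski's inequality, the centred estimator has squared $L^2$ norm at most

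$$
\Gamma\sum_{j=0}^{l+1}\frac{36\,\delta_j^2}{144\,\Gamma(l+2)4^{l-j}}=\frac{\delta_l^2}4.
$$

This completes the induction.

Since $\delta_{l_0}\le\varepsilon/8$, the error at the root is at most $\varepsilon/4$ with probability at least $3/4$. On that event the reported value is within $\varepsilon$ of $\operatorname{val}$. The reported decision loses at most $\varepsilon/2+2(\varepsilon/4)=\varepsilon$.

**Number of calls.** At depth $t$, only levels $l\le l_0+t$ occur. Let $\Lambda=432\,\Gamma(l_0+T+1)^2$. We claim that $\operatorname{Est}(v,l)$ makes at most $\Lambda^{T-t}4^l$ calls.

By backward induction, one copy of $D_j$ uses at most $3\Lambda^{T-t-1}4^j$ calls. Summing over all copies gives at most $432\,\Gamma(l+2)^2\Lambda^{T-t-1}4^l\le\Lambda^{T-t}4^l$. The total is thus at most $(16T/\varepsilon)^2\Lambda^T$, which has the stated form. ∎

### B.3 Gated networks

**Lemma 4.** *For fixed $\varepsilon\in(0,1)$, it is PSPACE-hard to distinguish gated networks with $\omega=1$ from those with $\omega\le\varepsilon$.*

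*Proof.* Deciding a quantified Boolean formula $\mathsf Q_1z_1\cdots\mathsf Q_mz_m\,\varphi$, where $\varphi$ is a conjunction of clauses with at most three literals, is PSPACE-complete [13].

We may assume that every variable occurs at most three times. To arrange this, replace the occurrences of a variable $z$ by new innermost existential variables $z^1,\dots,z^h$, and add the cycle of implications $z\Rightarrow z^1\Rightarrow\dots\Rightarrow z^h\Rightarrow z$.

*Arithmetization.* Put $R=m(m+1)$, and let $q=2^b$ be the smallest power of two with $q\geq 3R/\varepsilon$. Over $\mathbb F_q$, represent the literals by $z_i$ and $1-z_i$, and set
$$\Phi=\prod_{\text{clauses }C}\Big(1-\prod_{\ell\in C}(1-\ell)\Big).$$
This polynomial has degree at most $3$ in each variable. Writing $f^0,f^1$ for the restrictions of $f$ to $z_i=0,1$, define

$$
\forall_if=f^0f^1,\qquad\exists_if=1-(1-f^0)(1-f^1),\qquad L_if=(1-z_i)f^0+z_if^1.
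$$

Let $O_1,\dots,O_R$ be the list
$$\mathsf Q_1,L_1,\dots,L_m,\ \mathsf Q_2,L_1,\dots,L_m,\ \dots,\ \mathsf Q_m,L_1,\dots,L_m.$$
Put $f_R=\Phi$ and $f_{j-1}=O_jf_j$. Each quantifier acts on a multilinear polynomial, so every $f_j$ has individual degrees at most $3$. The $L_i$ preserve values at Boolean points, so $f_0$ is the constant equal to the truth value of the formula. If $O_j$ acts on $z_i$, then
$$f_{j-1}(z)=\Psi_j\big(z_i,f_j^0(z),f_j^1(z)\big)$$
for an explicit function $\Psi_j$.

*The protocol.* Start with the point $z=0$ and the claim $a=1$. In round $j=1,\dots,R$, let $z_i$ be the variable on which $O_j$ acts.

1. The prover chooses a univariate polynomial $h$ of degree at most $3$.
2. She loses unless $\Psi_j(z_i,h(0),h(1))=a$.
3. Then $b$ fresh coins define $r\in\mathbb F_q$, and we set $z_i\leftarrow r$ and $a\leftarrow h(r)$.

After round $R$ she wins if $\Phi(z)=a$.

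Let $h^*$ be the restriction of $f_j$ to its $i$th variable at the current point. If the formula is true, playing $h^*$ maintains $a=f_j(z)$ after each round $j$, so she always wins.

If $a\ne f_{j-1}(z)$ before round $j$, any $h$ that passes the test differs from $h^*$. The new claim is then correct with probability at most $3/q$. So on a false formula she wins with probability at most $3R/q\le\varepsilon$.

*The network.* The point $z$ need not be stored. At every moment, each coordinate of $z$ is either $0$ or a block of past coins whose position is known in advance. The protocol can therefore run with six field registers: one for $a$, four for $h$, and one for a coordinate of $z$. The final test reuses them for $a$, a running product and the variables of one clause.

Write this as a fixed sequence of instructions, one per layer. After the source, the nodes of each layer are the $q^6$ register contents. There are four kinds of instruction.

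* Choosing $h$ gives $q^4$ always-open arcs from each node.
* A deterministic update gives one always-open arc.
* A test gives one always-open arc if it passes, and none otherwise.
* Copying a coin into one bit of a register gives two arcs with complementary gates.

The challenge $r$ uses the coins of the $b$ layers in which it is first read. These layers come after the choice of $h$, so $r$ is independent of everything the traveller knew when choosing. Unused coins only serve as private randomness. Hence $\omega$ is the prover's optimal winning probability. Since $q$ is polynomial in the size of the formula, the network can be built in polynomial time. ∎

### B.4 Proofs of Theorem 2 and Corollary 2

*Proof of Theorem 2.* Given a gated network, let stage $t$ have a flow variable $y_e$ for each $e\in E_t$, and a memory variable $s_{t,u}$ for each $u\le t$. All variables lie in $[0,1]$. Let $\mu(v)$ be the total flow into node $v$, with $\mu(\text{source})=1$. Impose

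$$
\begin{aligned}
&s_{t,t}=\xi_t,\qquad s_{t,u}=s_{t-1,u}&&(u<t),\\
&y_e\le s_{t,u}&&(e\in E_t\text{ requires }\xi_u=1),\\
&y_e\le1-s_{t,u}&&(e\in E_t\text{ requires }\xi_u=0),\\
&\textstyle\sum_{e\text{ leaving }v}y_e\le\mu(v)&&(v\in S_{t-1}).
\end{aligned}
$$

Maximize $\mathbb E\sum_{e\in E_T}y_e$. After padding the stages to a common width, this has the form (3). Zero flow together with the prescribed memory values is always feasible.

We claim that this program and its penalized version with $W=|E|+1$ both have value $\omega$. Sending unit flow along an optimal traveller's path achieves $\omega$ with no violations.

For the converse, let $\omega_t(v)$ be the optimal winning probability from $v\in S_t$, given $\xi_1,\dots,\xi_t$. For $v\in S_{t-1}$, let $\bar\omega_t(v)$ be the largest $\omega_t(v')$ over open arcs $(v,v')$, or $0$ if there are none. Then $\omega_T=1$ and
$$\omega_{t-1}(v)=\mathbb E[\bar\omega_t(v)\mid\xi_1,\dots,\xi_{t-1}].$$

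Take any policy with values in the box. Let $D$ be its total violation along the realized coins, and let $D_v$ be the violation of the flow constraint at $v$. Put $\Xi_t=\sum_{v\in S_t}\mu(v)\omega_t(v)$. Then

$$
\Xi_t\le\sum_{v\in S_{t-1}}\mu(v)\bar\omega_t(v)+\sum_{v\in S_{t-1}}D_v+\sum_{e\in E_t\text{ closed}}y_e.
$$

For a closed arc $e$, following its gate and memory constraints back to the coin shows that $y_e\le D$. For $v\in S_{t-1}$, the inflow $\mu(v)$ is fixed before $\xi_t$ is drawn. Taking expectations and summing over $t$ therefore gives

$$
\mathbb E\sum_{e\in E_T}y_e=\mathbb E\,\Xi_T\le\omega+(|E|+1)\,\mathbb ED.\tag{5}
$$

This proves the claim. With Lemma 4, it proves part 1 and the hardness in part 2.

For membership in PSPACE, give policies the Hilbert norm $(\mathbb E\sum_t\|x_t\|_2^2)^{1/2}$. The penalized objective is concave. A supergradient has components
$$a_t-W\big(A_t^\top\sigma_t+\mathbb E[B_{t+1}^\top\sigma_{t+1}\mid\xi_1,\dots,\xi_t]\big),$$
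where $\sigma_t$ indicates the violated rows and the last term is absent for $t=T$. Its norm and the diameter of the box are polynomially bounded. So projected supergradient ascent from $0$, with a suitable constant dyadic step, visits a $(1-\varepsilon)/3$-optimal policy within polynomially many iterations [20].

All entries of the iterates have polynomially many bits. An iterate at one history is determined by the previous iterate at that history, its parent and its two children. Recursion thus evaluates any entry in polynomial space. Enumerating the coin sequences then evaluates each iterate's objective, which decides the gap problem.

For part 3, take $\varepsilon=1/10$ and prepend a layer with two always-open arcs. One enters the network. The other enters a path with a single gate, on the second coin, so it wins with probability $1/2$. Let $y$ be the flow that the first decision sends into the network. By the argument for (5), its continuation value is at most $y\omega+(1-y)/2$. A $1/10$-optimal decision therefore has $y\ge4/5$ if $\omega=1$, and $y\le1/4$ if $\omega\le1/10$. ∎

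*Proof of Corollary 2.* Use the constraints above, the box constraints, and $\sum_{e\in E_T}y_e\ge1$. If the sentence is true, restricting its strategy to Boolean $\xi$ and applying (5) gives $\omega=1$.

Conversely, if $\omega=1$, some policy $x$ satisfies all constraints for every Boolean sequence. For $\xi\in[0,1]^T$, define $\bar x_t=\mathbb E\,x_t(\zeta_1,\dots,\zeta_t)$, where the $\zeta_u$ are independent bits with means $\xi_u$. Then $\bar x_t$ depends only on $\xi_1,\dots,\xi_t$. The constraints are jointly affine in $(x,\xi)$, so averaging preserves them. Lemma 4 finishes the proof. ∎

### B.5 Proof of Theorem 3

Take a network from Lemma 4 with $\varepsilon=1/5$. Create one model per node, with the source as model $1$. Process the arcs layer by layer, using two consecutive rounds for each arc. Identify the network's $t$th coin with the coin of the first round devoted to $E_t$.

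For an open arc $(v,v')$, define $\pi_v=0$, $\pi_{v'}=1$, and $\pi_i=\frac12$ for all other $i$. For a closed arc, let $\pi_i=\frac12$ for all $i$. The arc's two rounds have losses $\pi$ and $\mathbf1-\pi$. One last round has loss $0$ on the final layer and $\frac12$ elsewhere. The best single model has total loss $|E|$.

Any policy $w$ can be rounded online to a random sequence of models $I_t$, by maximally coupling $w_{t-1}$ and $w_t$, as in [2]. Given the coins, $I_t$ has law $w_t$ and $\Pr(I_t\ne I_{t-1})=\operatorname{TV}(w_t,w_{t-1})$. The expected regret is unchanged.

The regret of such a sequence is a sum of nonnegative terms of three kinds.

* A switch from $i$ to $j$ between the two rounds of one arc contributes $1+\pi_i-\pi_j$. This is $0$ if the switch follows that arc and the arc is open. Otherwise it is at least $\frac12$.
* Any other switch contributes $1$.
* The last round contributes $\frac12$, unless the learner is in the final layer.

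So the regret is at least $\frac12$ unless the sequence traces a winning path. Its arc in $E_t$ is chosen before the network's next coin is revealed, so this happens with probability at most $\omega$.

Conversely, the learner can follow an optimal traveller and stay put if she gets stuck. Its regret is $0$ on a win and $\frac12$ otherwise. Therefore $\min_w\mathcal R(w)=(1-\omega)/2$, which is either $0$ or at least $2/5$. ∎

### B.6 Proof of Theorem 4

The length of the history in Algorithm 2 is a simple random walk on $\{0,\dots,T\}$, absorbed at $0$ and holding with probability $1/2$ at $T$. From length $t$, its absorption time $\tau$ has mean $t(2T+1-t)\le2T^2$. Since $\tau^2\le2\sum_{j<\tau}(\tau-j)$, the Markov property gives $\mathbb E\tau^2\le8T^4$.

We have $\|2\beta H_v\|_{\rm op}\le1$ and
$$\|g_v\|_2\le K_y\max_{s\ge0}\frac s{2\beta+s^2}=\frac{K_y}{\sqrt{8\beta}}.$$
The final vector $z$ therefore satisfies $\|z\|_2\le\tau K_y/\sqrt{8\beta}$, and so $\mathbb E\|z\|_2^2\le K_y^2T^4/\beta$.

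Let $\vartheta_t$ be the mean of $z$ when the walk starts at $(\xi_1,\dots,\xi_t)$. Put $\vartheta_0=0$ and $\vartheta_{T+1}=\vartheta_T$, and write $\mathbb E_t$ for expectation given $\xi_1,\dots,\xi_t$. Conditioning on the first move gives
$$\vartheta_t=g_v+\beta H_v(\vartheta_{t-1}+\mathbb E_t\vartheta_{t+1}).$$
Equivalently,

$$
U_t^\top\big(U_t(\theta^\star+\vartheta_t)-y_t\big)+\lambda\vartheta_t+\beta(\vartheta_t-\vartheta_{t-1})-\beta\,\mathbb E_t[\vartheta_{t+1}-\vartheta_t]=0.
$$

This says that the gradient of (2) over square-integrable policies vanishes at $\theta^\star+\vartheta$. The functional is strictly convex because $\beta>0$ and $\theta_0$ is fixed. So $\theta^\star+\vartheta$ is its unique minimizer.

Let $\eta_t$ be the error of the average of $n$ runs at time $t$, with $\eta_0=0$. It has mean zero given the observed data, so the linear terms in the excess cost vanish. The excess cost is

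$$
\mathbb E\sum_{t=1}^T\big(\|U_t\eta_t\|_2^2+\lambda\|\eta_t\|_2^2+\beta\|\eta_t-\eta_{t-1}\|_2^2\big)
\le(K_x^2+\lambda+4\beta)\,\frac{K_y^2T^5}{\beta n}\le\varepsilon.\qquad∎
$$
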